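# Beurling–Malliavin theorems for optimal stopping problems with expectation constraints

Claude

*Autonomous unpublished manuscript*

We study optimal stopping under an expected cost constraint for suitably centred pure jump Lévy processes in $\mathbb R^n$ whose Lévy density is comparable to $|z|^{-n-\alpha}$, $0<\alpha<2$. The cost rate is bounded away from zero and of constant order on dyadic annuli. The running and terminal payoffs are non-negative and locally bounded, and the terminal payoff satisfies a weak Lipschitz-type condition. We give a necessary and sufficient condition for the value to be finite, and we compute its exact growth rate in the budget. This rate is a Beurling–Malliavin density and depends on the process only through $n$ and $\alpha$. We deduce the same result for Brownian motion with costs and payoffs concentrated near a hyperplane. For the Cauchy process on the line our statements are potential-theoretic forms of the two theorems of Beurling and Malliavin. We thus extend these forms to every dimension and every index $\alpha$.

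## Introduction

Let $(X^x_t)_{t\ge0}$ be a Markov process in $\mathbb R^n$ that starts in $x$. Running it until time $t$ costs $H_t=\int_0^t h(X^x_s)\,ds$, where $h>0$. A payoff accrues at rate $g\ge0$, and a payoff $f\ge 0$ is received on stopping. For a budget $T>0$ we study the value

$$V(T,x)=\sup\Big\{E\Big[f(X^x_\tau)+\int_0^\tau g(X^x_s)\,ds\Big] : E[H_\tau]\le T\Big\}\tag{0.1}$$

and, for $\lambda\ge0$, its Lagrangian relaxation

$$w(\lambda,x)=\sup\Big\{E\Big[f(X^x_\tau)+\int_0^\tau g(X^x_s)\,ds-\lambda H_\tau\Big] : E[H_\tau]<\infty\Big\}.\tag{0.2}$$

Two questions come before any dynamic programming or verification argument. Is $V$ finite? And what is the long-run price of the budget, $\lim_{T\to\infty}V(T,x)/T$? This price is also the multiplier below which (0.2) is infinite.

Ankirchner, Klein and Kruse [2] assume finiteness in their dynamic programming principle. They give a sufficient growth condition for one-dimensional diffusions [2, Proposition 3.1]. Their Examples 6.2 and 7.3, in which the Lagrange method and the dynamic programming equation respectively run into difficulties, both have a positive long-run price. In general the answers depend on where the payoffs are large, and growth conditions cannot capture this.

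We answer both questions for Lévy processes of stable type. The jump density is comparable to $|z|^{-n-\alpha}$ and the process is centred, but neither symmetry nor smoothness is required. Suppose for the moment that $h=1$. Call a family of disjoint cubes $Q$, with sides $\ell_Q$, centres $y_Q$ and diameters at most $1+|y_Q|$, *long* if

$$\sum_Q\Big(\frac{\ell_Q}{1+|y_Q|}\Big)^{n+\alpha}=\infty .$$

Let $D(g)$ be the supremum of all $\lambda$ such that $g$ has average at least $\lambda$ on every cube of some long family. Let $g$ be locally bounded and let $f^{1/\alpha}$ be Lipschitz. Our main result, Theorem 6.1, then states that

$$V(T,x)<\infty\iff \int_{\mathbb R^n}\frac{f(y)\,dy}{(1+|y|)^{n+\alpha}}<\infty\ \text{ and }\ D(g)<\infty,\tag{0.3}$$

and that in this case

$$\lim_{T\to\infty}\frac{V(T,x)}{T}=D(g).\tag{0.4}$$

Theorem 7.1 transfers this to Brownian motion in $\mathbb R^{n+1}$ with costs and payoffs concentrated near a hyperplane. For $g=0$ that problem belongs to the framework of [2].

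For the symmetric Cauchy process on the line, these statements are classical theorems of harmonic analysis in another language, and we do not claim that case as new. Koosis [11, 12] reduced the multiplier theorem of Beurling and Malliavin [4] to the finiteness of the smallest superharmonic majorant of the Poisson integral of $f$ minus $\lambda|\operatorname{Im}z|$. That majorant corresponds to (0.2) with $g=0$. The number $D(g)$ is the density that gives the radius of completeness of a system of exponentials [5].

The classical proofs draw on complex analysis, the Hilbert transform and the order of the real line. We replace these tools by two probabilistic constructions. The first is the value of a prophet who sees the whole path and pays for time. It can be infinite when $V$ is finite, but it is useful on one annulus at a time. The second is a stopping rule that stays in a bounded set until it stops, and whose terminal density is locally almost constant on the whole space. It lets us compare an arbitrary occupation measure with Lebesgue measure, cube by cube.

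Some ingredients have classical models. Treating dyadic annuli separately and summing their interactions is the scheme of Mashreghi, Nazarov and Havin [14]. Khabibullin [10] proves the density theorem by duality with potentials of Jensen measures, which play the role of our occupation measures. Our weighted notion of a long family extends the one that Makarov and Poltoratski [13] use for power weights on the line. Cohen [7], Vasilyev [18] and Wei [19] extend the multiplier theorem in a different direction, to band-limited functions of several variables under stronger hypotheses on the weight. We make no claim about band-limited functions.

Stopping with an expectation constraint goes back to Kennedy [9]. Besides [2], dynamic programming approaches are due to Miller [15] and to Bayraktar and Yao [3]. For one-dimensional diffusions, [1] reduces the problem to laws with three atoms. To our knowledge, (0.3) and (0.4) are new outside the classical case described above.

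Section 1 contains the assumptions and Section 2 two identities for occupation measures. Sections 3 and 4 give the upper bounds for terminal and running payoffs, and Section 5 gives the lower bounds. They are combined in Section 6. Section 7 treats Brownian motion, and Section 8 contains examples, among them random payoffs.

## 1 The stopping problem and the density

Fix $n\ge1$, $\alpha\in(0,2)$ and $\Lambda\ge1$. Write $\langle y\rangle=1+|y|$, and let $B(y,r)$ denote the open ball. Let $Z$ be a Lévy process in $\mathbb R^n$, with $Z_0=0$, relative to a filtration satisfying the usual conditions. The filtration may be the natural one or may allow randomization. We set $X^x=x+Z$.

We assume that $Z$ has no Gaussian part and has a Lévy density $\nu$. For each $r>0$ its generator can then be written as

$$\mathcal L\varphi(y)=b_r\cdot\nabla\varphi(y)+\int\big(\varphi(y+z)-\varphi(y)-\mathbb 1_{\{|z|\le r\}}\,z\cdot\nabla\varphi(y)\big)\nu(z)\,dz .$$

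**Standing Assumption.** The functions $f,g:\mathbb R^n\to[0,\infty)$ are Borel and locally bounded. For all $z\neq 0$ and $r>0$,

$$\Lambda^{-1}|z|^{-n-\alpha}\le\nu(z)\le\Lambda|z|^{-n-\alpha},\qquad |b_r|\le\Lambda r^{1-\alpha}.\tag{L}$$

The cost rate $h:\mathbb R^n\to[\Lambda^{-1},\infty)$ is Borel, and

$$h(y)\le\Lambda h(y')\quad\text{whenever }\tfrac12\le\langle y\rangle/\langle y'\rangle\le2.\tag{H}$$

The bound on $b_r$ is the centring condition. It holds for symmetric processes and, with $\Lambda$ large, for strictly stable ones. Condition (H) allows, for instance, $h(y)=\langle y\rangle^\gamma$ with any $\gamma\ge0$.

We put $I(f)=\int f(y)\langle y\rangle^{-n-\alpha}dy$ and $r(y)=\min\{(f(y)/h(y))^{1/\alpha},\langle y\rangle/2\}$. For the upper bound we need a constant $C_f$ such that

$$f(y)\le C_f\,r(y)^{-n}\int_{B(y,r(y))}f(z)\,dz\quad\text{whenever }f(y)>0.\tag{F}$$

Condition (F) holds if $(f/h)^{1/\alpha}$ is Lipschitz, say with constant $L\ge1$. Indeed, then $f\ge 2^{-\alpha}\Lambda^{-1}f(y)$ on $B(y,r(y)/(2L))$.

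Cubes are half-open and parallel to the axes. A cube $Q$ has side $\ell_Q$ and centre $y_Q$, and $sQ$ is the concentric cube of side $s\ell_Q$. We call $Q$ *local* if $\operatorname{diam}Q\le\langle y_Q\rangle$. On a local cube, $\langle y\rangle$ and $h(y)$ are comparable to their values at $y_Q$. A subcube of a local cube with at most half its side is again local.

**Definition 1.1.** A *family* is a collection of pairwise disjoint local cubes. It is *long* if the weights

$$\omega(Q)=h(y_Q)\big(\ell_Q/\langle y_Q\rangle\big)^{n+\alpha}$$

have an infinite sum, and *short* otherwise. A cube is *$\lambda$-heavy* if $\int_Qg\ge\lambda\int_Qh$. We set

$$D(g)=\sup\{\lambda\ge0:\text{ there is a long family of $\lambda$-heavy cubes}\}\in[0,\infty].$$

A family whose centres lie in a bounded set is short, because its cubes have bounded sides and finite total volume.

Constants $c,C>0$ depend only on $n,\alpha,\Lambda$ and on the parameters shown as subscripts. A constant $C_*$ may depend on all the data, but never on $T$ or on the stopping rule. The total variation norm is $\|\cdot\|$.

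## 2 Every integrable stopping time defines a balanced pair

For $\varphi\in C_c^\infty(\mathbb R^n)$, truncating at radius $r$ and using (L) gives

$$\sup\big|\mathcal L[\varphi(\cdot/r)]\big|\le C_\varphi\, r^{-\alpha}.\tag{2.1}$$

**Lemma 2.1.** *Let $\zeta_r=\inf\{t\ge0:|Z_t|\ge r\}$. For every stopping time $\theta$,*

$$P(\zeta_r\le\theta)\le Cr^{-\alpha}E[\theta].$$

*Moreover, $cr^\alpha\le E[\zeta_r\wedge r^\alpha]\le E[\zeta_r]\le Cr^\alpha$.*

*Proof.* The time $\zeta_r$ is at most the time of the first jump larger than $2r$. Such jumps have rate at least $cr^{-\alpha}$, which gives the last inequality.

Choose $\varphi\in C_c^\infty(B(0,1))$ with $0\le\varphi\le1=\varphi(0)$. Dynkin's formula and (2.1) yield

$$P(\zeta_r\le\theta)\le E[1-\varphi(Z_{\zeta_r\wedge\theta}/r)]\le Cr^{-\alpha}E[\theta].$$

Taking $\theta=cr^\alpha$ with $c$ small gives the lower bound. □

Define $\Psi$ by $E[e^{i\xi\cdot Z_t}]=e^{-t\Psi(\xi)}$, and write $\hat\mu(\xi)=\int e^{i\xi\cdot y}\mu(dy)$.

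**Definition 2.2.** A finite measure $u$ and a probability measure $\mu$ on $\mathbb R^n$ form an *$x$-balanced pair* if

$$\Psi(\xi)\hat u(\xi)=e^{i\xi\cdot x}-\hat\mu(\xi),\qquad\xi\in\mathbb R^n.\tag{2.2}$$

**Lemma 2.3.**

1. *If $E[\tau]<\infty$, then the occupation measure $u(A)=E\int_0^\tau\mathbb 1_A(X^x_s)\,ds$ and the law $\mu$ of $X^x_\tau$ form an $x$-balanced pair.*
2. *If $(u,\mu)$ is $x$-balanced and $\varphi\in C_c^\infty(\mathbb R^n)$, then*
$$\int\varphi\,d\mu=\varphi(x)+\int\mathcal L\varphi\,du.\tag{2.3}$$
3. *If $(u,\mu)$ is $x$-balanced and $(\kappa,\pi)$ is $0$-balanced, then*
$$u+\kappa*\mu=u*\pi+\kappa*\delta_x.\tag{2.4}$$

*Proof.* The first claim is Dynkin's formula for $y\mapsto e^{i\xi\cdot y}$. The second follows by Fourier inversion, since $|\Psi(\xi)|\le C\langle\xi\rangle^2$. For the third, note that $\hat u(1-\hat\pi)=\Psi\hat u\hat\kappa=\hat\kappa(e^{i\xi\cdot x}-\hat\mu)$. □

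We prove the upper bounds for all balanced pairs, with $C_*$ independent of the pair. This generality is needed in Section 7.

## 3 Terminal payoffs: a multiplier theorem

**Proposition 3.1.** *Let $B_i=B(y_i,r_i)$ be countably many balls, possibly overlapping, such that*

$$\sum_ih(y_i)\big(r_i/\langle y_i\rangle\big)^{n+\alpha}<\infty,$$

*and let $F=\sup_ih(y_i)r_i^\alpha\mathbb 1_{B_i}$. For all $x$ and $\varepsilon>0$ there is $C_*$ such that every $x$-balanced pair satisfies*

$$\int F\,d\mu\le\varepsilon\int h\,du+C_* .$$

*Proof.* It suffices to prove this for $\varepsilon\in(0,1)$, with $C\varepsilon$ in place of $\varepsilon$. For $j\ge0$ let $I_j=\{i:2^j\le|y_i|<2^{j+1}\}$, and let $h_j$ be the value of $h$ at some point of norm $2^j$. Put

$$a_j=\sum_{i\in I_j}h(y_i)\Big(\frac{r_i}{\langle y_i\rangle}\Big)^{n+\alpha},\qquad\theta_j=2^{-j}\sup_{i\in I_j}r_i,\qquad F_j=\sup_{i\in I_j}h(y_i)r_i^\alpha\mathbb 1_{B_i},$$

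with $\sup\emptyset=0$. Then $\sum a_j<\infty$. Since $h\ge\Lambda^{-1}$, we have $\theta_j\to0$. Moreover, $m_j:=\sup F_j\le Ch_j(2^j\theta_j)^\alpha$.

*Step 1: the prophet's value.* Define

$$v_j(y)=E\Big[\sup_{t\ge0}\big(F_j(y+Z_t)-\varepsilon h_jt\big)^+\Big].$$

The function $F_j$ is lower semicontinuous and the paths are right-continuous. The supremum may therefore be taken over rational $t$, so $v_j$ is Borel. Clearly $F_j\le v_j\le m_j$. If $(P_s)$ is the semigroup of $Z$, then

$$P_sv_j(y)=E\Big[\sup_{t\ge0}\big(F_j(y+Z_{s+t})-\varepsilon h_jt\big)^+\Big]\le v_j(y)+\varepsilon h_js.\tag{3.1}$$

The ball $B_i$ can contribute to the supremum only up to time $t_i=h(y_i)r_i^\alpha/(\varepsilon h_j)\le Cr_i^\alpha/\varepsilon$. Hence

$$v_j(y)\le\sum_{i\in I_j}h(y_i)r_i^\alpha\,p_i(y),\qquad p_i(y)=P(y+Z_t\in B_i\text{ for some }t\le t_i).$$

The strong Markov property at the entrance time of $B_i$ and Lemma 2.1 give

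$$cr_i^\alpha\, p_i(y)\le E\int_0^{t_i+r_i^\alpha}\mathbb 1_{B(y_i,2r_i)}(y+Z_t)\,dt.$$

The integral of the right-hand side over $y$ equals $(t_i+r_i^\alpha)\,|B(y_i,2r_i)|$. Thus $\int p_i\le Cr_i^n/\varepsilon$, and

$$\int v_j(y)\,dy\le C\varepsilon^{-1}2^{j(n+\alpha)}a_j.\tag{3.2}$$

*Step 2: localization.* Fix a smooth $\psi$ with values in $[0,1]$ that equals $1$ on $\{\frac12\le|y|\le4\}$ and vanishes outside $\{\frac14\le|y|\le8\}$. Let $\psi_j=m_j\psi(2^{-j}\cdot)$. By (2.1), $|\mathcal L\psi_j|\le Ch_j\theta_j^\alpha$. We can therefore choose $J$ such that

$$|x|<2^{J-3},\qquad\sum_{j\ge J}a_j\le\varepsilon^2,\qquad\theta_j\le\tfrac12\ \text{ and }\ |\mathcal L\psi_j|\le\varepsilon h_j\ \text{ for }j\ge J.$$

Let $j\ge J$. Then $\psi_j\ge F_j$ and $P_s\psi_j\le\psi_j+\varepsilon h_js$. By (3.1), the minimum $w_j=v_j\wedge\psi_j$ has both properties as well.

Let $\varphi$ be the convolution of $w_j$ with a smooth probability density supported in $B(0,\delta)$, where $\delta<2^{j-4}$. Then $\varphi\in C_c^\infty$, $\varphi(x)=0$ and $P_s\varphi\le\varphi+\varepsilon h_js$. Hence $\mathcal L\varphi\le\varepsilon h_j$ everywhere.

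A point $y$ outside $A_j=\{2^{j-3}\le|y|\le2^{j+4}\}$ has distance at least $2^{j-4}$ from the support of $\varphi$. At such a point, (L) and (3.2) give

$$\mathcal L\varphi(y)=\int\varphi(z)\nu(z-y)\,dz\le C2^{-j(n+\alpha)}\int v_j\le C\varepsilon^{-1}a_j.$$

Altogether $\mathcal L\varphi\le C(\varepsilon\mathbb 1_{A_j}+\varepsilon^{-1}a_j)\,h$.

*Step 3: summation.* Since $F_j$ is lower semicontinuous, $\liminf_{\delta\to0}\varphi\ge F_j$. By (2.3) and Fatou's lemma,

$$\int F_j\,d\mu\le C\int(\varepsilon\mathbb 1_{A_j}+\varepsilon^{-1}a_j)\,h\,du.$$

Each point lies in at most eight of the sets $A_j$. Therefore $\sum_{j\ge J}\int F_j\,d\mu\le C\varepsilon\int h\,du$. The balls with $|y_i|<2^J$ have bounded radii, so their contribution to $F$ is a bounded function. □

**Proposition 3.2.** *Assume* (F) *and $I(f)<\infty$. For all $x$ and $\varepsilon>0$ there is $C_*$ such that every $x$-balanced pair satisfies $\int f\,d\mu\le\varepsilon\int h\,du+C_*$.*

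*Proof.* Let $f(y)>0$. From $h(y)r(y)^\alpha\le f(y)$ and (F) we obtain

$$h(y)\Big(\frac{r(y)}{\langle y\rangle}\Big)^{n+\alpha}\le CC_f\int_{B(y,r(y))}f(z)\langle z\rangle^{-n-\alpha}dz.\tag{3.3}$$

The right-hand side tends to $0$ as $|y|\to\infty$. Hence there is $J$ such that $r(y)<\langle y\rangle/2$, and so $f(y)=h(y)r(y)^\alpha$, for $|y|\ge2^J$.

For each $j\ge J$ apply Vitali's covering lemma to the balls $B(y,r(y))$ with $2^j\le|y|<2^{j+1}$ and $f(y)>0$. It yields countably many disjoint balls $B(y_i,r_i)$, $r_i=r(y_i)$, such that each $B(y,r(y))$ meets one of them with $r_i\ge r(y)/2$. For that index, $y\in B(y_i,3r_i)$ and $f(y)\le Ch(y_i)r_i^\alpha$.

The balls selected for different $j$ have bounded overlap. By (3.3), the balls $B(y_i,3r_i)$ therefore satisfy the hypothesis of Proposition 3.1. The resulting function $F$ satisfies $f\le CF$ outside $B(0,2^J)$, and $f$ is bounded on that ball. □

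**Remark 3.3.** The localization is essential, because the prophet's value for the whole payoff can be infinite. Take the symmetric Cauchy process on the line, $h=1$ and $f(y)=\langle y\rangle^\gamma$ with $\frac12\le\gamma<1$. Proposition 3.2 applies. However, for every $\lambda>0$ and large $s$,

$$P\Big(\sup_t\,(f(Z_t)-\lambda t)>s\Big)\ge P\big(f(Z_{s/\lambda})>2s\big)\ge c_\lambda s^{1-1/\gamma},$$

and this is not integrable in $s$.

## 4 Running payoffs: the upper bound

### 4.1 A stopping rule with a locally almost constant density

For isotropic stable processes, a pair as in the next lemma can be obtained by averaging the explicit exit laws of balls over the radius, cf. [6]. Under (L) no such formula is available.

**Lemma 4.1.** *For every $\delta>0$ there is $K\ge\sqrt n$ with the following property. For every $\ell>0$ there is a $0$-balanced pair $(\kappa,\pi)$ such that $\kappa$ is carried by $B(0,K\ell)$, $\|\kappa\|\le K\ell^\alpha$, and $\pi$ has a density $p$ with*

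$$p(y)\le(1+\delta)p(y')\quad\text{whenever }|y-y'|\le\sqrt n\,\ell.$$

*Proof.* We construct a $0$-balanced pair with $\kappa$ carried by $B(0,C)$, $\|\kappa\|\le C$, and

$$p(y)\ge c\langle y\rangle^{-n-\alpha},\qquad|p(y+z)-p(y)|\le\chi(|z|)\langle y\rangle^{-n-\alpha}\quad\text{for }|z|\le1.\tag{4.1}$$

Here $\chi(0+)=0$, and $\chi$ depends only on $n,\alpha,\Lambda$. This suffices. Indeed, $(R^{-1}Z_{R^\alpha t})$ satisfies (L) with the same $\Lambda$. Dilating its pair by $R$ and multiplying the first component by $R^\alpha$ gives a pair for $Z$. We then take for $R$ a large multiple of $\ell$, depending on $\delta$.

*Step 1: occupation measures are continuous under translation.* Let $\gamma_t$ be the law of $Z_t$. The pair $(\int_0^t\gamma_s\,ds,\gamma_t)$ is $0$-balanced. By (2.4), every $0$-balanced pair $(u,\mu)$ thus satisfies $\|u-u*\gamma_t\|\le2t$.

By (L), $Z$ is in law the sum of an isotropic stable process with Lévy density $\Lambda^{-1}|z|^{-n-\alpha}$ and an independent Lévy process. Let $q_t$ be the transition density of the former. Then, for all $t>0$,

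$$\|u*\delta_z-u\|\le4t+\|u\|\,\|q_t(\cdot-z)-q_t\|_{L^1}.$$

Consequently there is a function $\chi_1$ with $\chi_1(0+)=0$ such that

$$\|u*\delta_z-u\|\le\chi_1(|z|)\quad\text{whenever }\|u\|\le C.\tag{4.2}$$

*Step 2: one stage.* For $r\in(0,1]$ let $\nu_r(z)=\nu(z)$ if $|z|>r$, and $\nu_r(z)=\Lambda^{-1}r^{-n-\alpha}$ otherwise. Then $\nu_r\le\nu$, and $\nu_r(z)$ is comparable to $(r+|z|)^{-n-\alpha}$.

Realize $Z$ as $Y+N$, where $N$ is compound Poisson with Lévy density $\nu_r$ and $Y$ is an independent Lévy process with jumps of size at most $r$. Let $e$ be the first jump time of $N$. Its rate $\|\nu_r\|_{L^1}$ is comparable to $r^{-\alpha}$. For $M\ge1$ let $\sigma=\inf\{t:|Y_t|\ge Mr\}$.

The occupation measure $\kappa_r$ of $e\wedge\sigma$ is carried by $B(0,Mr)$, and $\|\kappa_r\|\le Cr^\alpha$. By independence, the law of $Z_{e\wedge\sigma}$ is

$$\kappa_r*\nu_r+\beta_r,\qquad\beta_r=P(Y_\sigma\in\cdot\,,\ \sigma<e).$$

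The measure $\beta_r$ is carried by $\{|y|\le(M+1)r\}$. By Lemma 2.1, $\|\beta_r\|\le P(\zeta_{Mr}\le e)\le CM^{-\alpha}$. We fix $M$, depending only on $n,\alpha,\Lambda$, such that $\|\beta_r\|\le2^{-n-1}$ for all $r$. Lemma 2.3 gives

$$\Psi\hat\kappa_r=1-\hat\kappa_r\hat\nu_r-\hat\beta_r.\tag{4.3}$$

*Step 3: iteration.* Whenever a stage ends at $\sigma$, we start another with half the radius. Formally, let $r_k=2^{-k}$, $\Gamma_0=\delta_0$ and $\Gamma_{k+1}=\Gamma_k*\beta_{r_k}$, and put

$$\kappa^{(k)}=\Gamma_k*\kappa_{r_k},\qquad\kappa=\sum_{k\ge0}\kappa^{(k)},\qquad p(y)=\sum_{k\ge0}\int\nu_{r_k}(y-y')\,\kappa^{(k)}(dy').$$

Then $\|\kappa^{(k)}\|\le C2^{-k(n+1+\alpha)}$, and $\kappa$ is carried by $B(0,2M+2)$. Multiply (4.3) for $r=r_k$ by $\hat\Gamma_k$ and sum over $k$. The sum telescopes to $\Psi\hat\kappa=1-\hat p$. At $\xi=0$ this shows that $p$ is a probability density, so the pair is $0$-balanced.

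At $\xi=0$, (4.3) gives $\|\kappa_1\|\,\|\nu_1\|_{L^1}\ge\frac12$. The term $k=0$ therefore yields the lower bound in (4.1). For $|y'|\le2M+3$ we have $\nu_{r_k}(y-y')\le C2^{k(n+\alpha)}\langle y\rangle^{-n-\alpha}$. Applying (4.2) to $\kappa_{r_k}$, we find for $|z|\le1$ that

$$|p(y+z)-p(y)|\le C\langle y\rangle^{-n-\alpha}\sum_{k\ge0}\min\big\{2^{k(n+\alpha)}\chi_1(|z|),\,2^{-k}\big\}.$$

The sum tends to $0$ with $|z|$, which proves (4.1). □

### 4.2 Comparison with the cost, cube by cube

Fix an integer $m$ with $2^m\ge\sqrt n$. For $j\ge0$, divide $[-2^{j+1},2^{j+1})^n\setminus[-2^j,2^j)^n$ into dyadic cubes of side $2^{j-m}$. Together these cubes form a family $\mathcal W$ whose weights are bounded away from zero. We refine it by a selection of Calderón–Zygmund type.

**Lemma 4.2.** *If $\lambda>D(g)$, then the complement of some bounded set is the union of a short family of dyadic cubes, none of which is $\lambda$-heavy.*

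*Proof.* Every family of $\lambda$-heavy cubes is short. In particular, only finitely many cubes of $\mathcal W$ are $\lambda$-heavy, and we discard them. For each remaining $W\in\mathcal W$ choose an integer $k_W\ge0$ such that $\sum_W2^{-\alpha k_W}\omega(W)<\infty$.

Starting from $W$, replace a cube by its $2^n$ children as long as its depth is less than $k_W$ and no child is $\lambda$-heavy. This ends with a finite partition of $W$ into cubes that are not $\lambda$-heavy.

The final cubes of depth $k_W$ have total weight at most $C2^{-\alpha k_W}\omega(W)$. Every other final cube has a $\lambda$-heavy child of comparable weight. These children are disjoint, so they form a short family. □

**Proposition 4.3.** *Let $D(g)<\infty$. For all $x$ and $\varepsilon>0$ there is $C_*$ such that every $x$-balanced pair satisfies*

$$\int g\,du\le(D(g)+\varepsilon)\int h\,du+C_* .$$

*Proof.* Choose $\lambda>D(g)$ and $\delta>0$ with $(1+\delta)\lambda\le D(g)+\varepsilon/3$. Take $K$ from Lemma 4.1 and the family $\mathcal Q$ from Lemma 4.2.

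Since $\mathcal Q$ is short, all but finitely many of its cubes satisfy $4K\ell_Q\le\langle y_Q\rangle$. Among these, the cubes with $|x-y_Q|<2K\ell_Q$ lie in a bounded set. After removing the exceptional cubes, $\mathcal Q$ still covers the complement of a ball $B(0,R)$, and

$$4K\ell_Q\le\langle y_Q\rangle,\qquad x\notin B_Q:=B(y_Q,2K\ell_Q)\qquad\text{for all }Q\in\mathcal Q.$$

Fix $Q\in\mathcal Q$, and let $(\kappa,\pi)$ be the pair of Lemma 4.1 for $\ell=\ell_Q$. The measure $u*\pi$ has the density $U(y)=\int p(y-z)\,u(dz)$, and $\sup_QU\le(1+\delta)\inf_QU$. The measure $\kappa*\delta_x$ does not charge $Q$. On $Q$, identity (2.4) therefore reads $u+\kappa*\mu=U\,dy$. Since $Q$ is not $\lambda$-heavy,

$$\int_Qg\,du\le\int_QgU\,dy\le(1+\delta)\lambda\int_QhU\,dy\le(1+\delta)\lambda\Big(\int_Qh\,du+CK\,h(y_Q)\ell_Q^\alpha\,\mu(B_Q)\Big).\tag{4.4}$$

Consider the cubes with $y\in B_Q$ for a given point $y$. Their sides are bounded powers of $2$, at most $C_K$ of them have the same side, and $h(y_Q)$ is comparable to $h(y)$. Summing a geometric series gives

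$$\sum_Qh(y_Q)\ell_Q^\alpha\mathbb 1_{B_Q}\le C_K\sup_Qh(y_Q)(2K\ell_Q)^\alpha\mathbb 1_{B_Q}.$$

Since $\mathcal Q$ is short, Proposition 3.1 applies to the balls $B_Q$. Summing (4.4), we obtain

$$\int_{B(0,R)^c}g\,du\le\big(D(g)+\tfrac23\varepsilon\big)\int h\,du+C_* .$$

It remains to treat $B(0,R)$. Use Lemma 4.1 with a large $\ell$. Integrating its inequality over $y'\in B(y,\ell)$ shows that $p\le(1+\delta)/|B(0,\ell)|$. Hence, by (2.4),

$$u(B(0,R))\le(1+\delta)(R/\ell)^n\|u\|+K\ell^\alpha .$$

Now $\|u\|\le\Lambda\int h\,du$, and $g$ is bounded on $B(0,R)$. For $\ell$ large enough we get $\int_{B(0,R)}g\,du\le\frac\varepsilon3\int h\,du+C_*$. □

## 5 Two consecutive exit times give the lower bound

We first separate the cubes of a long family. A similar step appears in the one-dimensional theory [13, Section 3.2].

**Lemma 5.1.** *If $0<\lambda<D(g)$, then there is a long family of $\lambda$-heavy cubes such that $\operatorname{diam}Q\le\langle y_Q\rangle/4$ and the cubes $3Q$ are pairwise disjoint.*

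*Proof.* Take a long family of $\lambda$-heavy cubes. Divide each cube into $8^n$ equal parts and keep one $\lambda$-heavy part. The new family is long and satisfies the diameter bound.

Let $\mathcal Q_j$ consist of its cubes with $2^j\le\langle y_Q\rangle<2^{j+1}$. Replace $\mathcal Q_j$ by a finite subfamily carrying at least half of its weight. Go through this subfamily in order of decreasing side, and select a cube if its triple misses the triples already selected.

Each cube then lies in the closure of $7Q'$ for a selected cube $Q'$ with at least the same side. By disjointness, the cubes assigned to $Q'$ satisfy $\sum\ell_Q^{n+\alpha}\le7^n\ell_{Q'}^{n+\alpha}$. Thus the selected cubes carry a fixed fraction of the weight.

Triples belonging to $\mathcal Q_j$ and $\mathcal Q_{j'}$ are disjoint if $|j-j'|\ge3$. Keep a residue class of $j$ modulo $3$ with infinite total weight. □

We also use Lyapunov's convexity theorem in the following form [17, Theorem 5.5 and its proof]. If $G_1,G_2$ are Lebesgue integrable on a Borel set $A$ and $\phi:A\to[0,1]$ is Borel, then there is a Borel set $S\subseteq A$ with $\int_SG_i=\int_A\phi\,G_i$ for $i=1,2$.

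**Proposition 5.2.** *For all $T>0$ and $x$ we have $V(T,x)\ge D(g)T$. If $I(f)=\infty$, then $V(T,x)=\infty$.*

*Proof.* By Lemma 2.1, $T_0:=E[H_{\zeta_r}]\to0$ as $r\to0$. Fix $r\le1$ with $T_0<T$, and let $u_0$ be the occupation measure of $X^x$ up to $\zeta_r$. Apply (2.3) to functions supported in $\{|y-x|>2\}$. It shows that on this set $X^x_{\zeta_r}$ has the density

$$p_0(y)=\int\nu(y-z)\,u_0(dz)\ge c_{r,x}\langle y\rangle^{-n-\alpha}.\tag{5.1}$$

Since $f$ is locally bounded, $I(f)=\infty$ implies $E[f(X^x_{\zeta_r})]=\infty$. This is the second claim.

For the first claim we may assume $D(g)>0$. Let $0<\lambda<D(g)$ and $\varepsilon\in(0,\frac12)$. Take the family of Lemma 5.1 and remove the cubes whose triples meet $\{|y-x|\le2\}$. The family remains long.

For each cube let $Q^+=(1+2\varepsilon)Q$, and let $\kappa_Q$ be the occupation measure of $Z$ up to $\zeta_{\varepsilon\ell_Q}$. Put

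$$g_Q(y)=\int g(y+z)\,\kappa_Q(dz),\qquad h_Q(y)=\int h(y+z)\,\kappa_Q(dz).$$

For $|z|<\varepsilon\ell_Q$ we have $Q\subseteq Q^++z\subseteq(1+4\varepsilon)Q$. Since $h$ is comparable to $h(y_Q)$ on $3Q$,

$$\int_{Q^+}g_Q\ge\|\kappa_Q\|\int_Qg,\qquad\|\kappa_Q\|\int_Qh\le\int_{Q^+}h_Q\le(1+C\varepsilon)\|\kappa_Q\|\int_Qh.\tag{5.2}$$

Let $d_Q=\inf_{Q^+}p_0$. By (5.1), (5.2) and Lemma 2.1,

$$\sum_Qd_Q\int_{Q^+}h_Q\ge c_{r,x,\varepsilon}\sum_Q\omega(Q)=\infty.$$

Hence there are finitely many cubes and a number $s\in(0,1]$ such that $s\sum d_Q\int_{Q^+}h_Q=T-T_0$, the sum being over these cubes. For each of them, Lyapunov's theorem with $\phi=sd_Q/p_0$ provides a Borel set $S_Q\subseteq Q^+$ with

$$\int_{S_Q}g_Q\,p_0=sd_Q\int_{Q^+}g_Q,\qquad\int_{S_Q}h_Q\,p_0=sd_Q\int_{Q^+}h_Q.$$

Define $\tau$ as follows. If $X^x_{\zeta_r}$ lies in none of the sets $S_Q$, stop at $\zeta_r$. If it lies in $S_Q$, continue until the process leaves the ball of radius $\varepsilon\ell_Q$ around $X^x_{\zeta_r}$. The strong Markov property and (5.2) give

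$$E[H_\tau]=T,\qquad E\int_0^\tau g(X^x_t)\,dt\ge\frac{\lambda(T-T_0)}{1+C\varepsilon}.$$

Let $\varepsilon\to0$, $r\to0$ and $\lambda\uparrow D(g)$. □

## 6 The value function and the Lagrangian dual problem

**Theorem 6.1.** *Let the Standing Assumption and* (F) *hold.*

1. *If $I(f)=\infty$ or $D(g)=\infty$, then $V(T,x)=\infty$ for all $T>0$ and all $x$.*
2. *Otherwise, for all $x$ and $\varepsilon>0$ there is $C_*$ such that*
$$D(g)\,T\le V(T,x)\le(D(g)+\varepsilon)\,T+C_*\qquad\text{for all }T>0.$$
*In particular, $V(T,x)/T\to D(g)$. Moreover, $w(\lambda,x)$ is finite for $\lambda>D(g)$ and infinite for $0\le\lambda<D(g)$.*

*Proof.* Proposition 5.2 gives the first part and the lower bound. If $E[H_\tau]<\infty$, then $E[\tau]<\infty$. By Lemma 2.3 and Propositions 3.2 and 4.3,

$$E\Big[f(X^x_\tau)+\int_0^\tau g(X^x_s)\,ds\Big]\le(D(g)+\varepsilon)E[H_\tau]+C_* .$$

This proves the upper bound and the finiteness of $w$ for $\lambda>D(g)$. Finally, $w(\lambda,x)\ge V(T,x)-\lambda T\ge(D(g)-\lambda)T$ for all $T$. □

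The theorem makes no assertion about $w$ at $\lambda=D(g)$. The two bounds also determine when Wald's identity holds asymptotically for all stopping times at once.

**Corollary 6.2.** *Assume* (L). *Let $G:\mathbb R^n\to\mathbb R$ be bounded and Borel, let $m\in\mathbb R$, and define shortness with $h=1$. Then*

$$\sup_{E[\tau]\le T}\Big|E\int_0^\tau G(X^x_s)\,ds-mE[\tau]\Big|=o(T)\qquad(T\to\infty)$$

*if and only if, for every $\varepsilon>0$, every family of cubes on which the average of $G$ differs from $m$ by more than $\varepsilon$ is short.*

*Proof.* Let $M=\sup|G-m|$ and $g^\pm=M\pm(G-m)$. The condition on cubes means that $D(g^+)\le M$ and $D(g^-)\le M$. If it holds, Proposition 4.3 gives $\pm E\int_0^\tau(G(X^x_s)-m)\,ds\le\varepsilon E[\tau]+C_*$. If $D(g^\pm)>M$ for one of the signs, Proposition 5.2 with $f=0$ shows that the supremum is at least $(D(g^\pm)-M)T$. □

## 7 Brownian motion with costs near a hyperplane

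Let $(Y,W)$ be a standard Brownian motion in $\mathbb R^n\times\mathbb R$ that starts in $(x,0)$. Let $k:\mathbb R\to(0,\infty)$ be bounded and continuous, with $\int k=1$ and $\int|a|k(a)\,da<\infty$. Define

$$V^B(T,x)=\sup\Big\{E\Big[f(Y_\tau)\mathbb 1_{\{|W_\tau|\le1\}}+\int_0^\tau g(Y_s)k(W_s)\,ds\Big]:E\int_0^\tau k(W_s)\,ds\le T\Big\}.$$

In this section $I(f)$ and $D(g)$ are formed with $\alpha=1$ and $h=1$.

**Theorem 7.1.** *Let $f\ge0$ be Lipschitz, and let $g\ge0$ be Borel and locally bounded. If $I(f)=\infty$ or $D(g)=\infty$, then $V^B(T,x)=\infty$ for all $T>0$. Otherwise $V^B$ is finite and $V^B(T,x)/T\to D(g)$ as $T\to\infty$.*

*Proof.* We compare with the isotropic Cauchy process, for which $\Psi(\xi)=|\xi|$. Let $\gamma_t$ be its law at time $t$, and put

$$\varrho_a=\int\gamma_{|a-b|}\,k(b)\,db,\qquad\hat\varrho_a(\xi)=\int e^{-|\xi||a-b|}k(b)\,db.$$

The bounded $C^2$ function $\Phi(y,a)=e^{i\xi\cdot y}\hat\varrho_a(\xi)$ satisfies $\frac12\Delta\Phi=-|\xi|e^{i\xi\cdot y}k(a)$.

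Let $\tau$ satisfy the constraint. It is finite a.s., because $W$ is recurrent. Put

$$u(A)=E\int_0^\tau\mathbb 1_A(Y_s)k(W_s)\,ds,\qquad\mu=E[\delta_{Y_\tau}*\varrho_{W_\tau}].$$

Itô's formula and dominated convergence give

$$|\xi|\hat u(\xi)=e^{i\xi\cdot x}\hat\varrho_0(\xi)-\hat\mu(\xi).\tag{7.1}$$

*Upper bound.* Let $I(f)$ and $D(g)$ be finite. The measure $\kappa_0=\int k(b)\int_0^{|b|}\gamma_s\,ds\,db$ is finite, and $(\kappa_0,\varrho_0)$ is $0$-balanced. By (7.1), $(u+\kappa_0*\delta_x,\mu)$ is $x$-balanced. Propositions 3.2 and 4.3 yield

$$\int f\,d\mu\le\varepsilon T+C_*,\qquad\int g\,du\le(D(g)+\varepsilon)T+C_* .$$

For $|a|\le1$ we have $\varrho_a(B(0,1))\ge\eta:=\gamma_2(B(0,1))\int_{-1}^1k>0$. If $L$ is the Lipschitz constant of $f$, it follows that

$$E[f(Y_\tau)\mathbb 1_{\{|W_\tau|\le1\}}]\le L+\eta^{-1}\int f\,d\mu.$$

Hence $V^B$ is finite and $\limsup V^B(T,x)/T\le D(g)$.

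*Lower bound.* Let $(A_s)$ be the right-continuous inverse of the local time of $W$ at $0$. Since $E[e^{-qA_s}]=e^{-s\sqrt{2q}}$, the process $X^x_s=Y_{A_s}$ is an isotropic Cauchy process in the time-changed filtration. In the same filtration, $\int_0^{A_s}k(W_t)\,dt$ is a subordinator. Its mean is $s$, because the local time of $W$ at any level has mean $s$ at time $A_s$, by the second Ray–Knight theorem [16, Chapter XI, §2].

Let $\sigma$ be a stopping time of this filtration with $E[\sigma]\le T$, and let $u_\sigma$ be the occupation measure of $X^x$ up to $\sigma$. Then $\tau=A_\sigma$ is a Brownian stopping time with $W_\tau=0$. By Wald's identity its expected cost is $E[\sigma]$. Comparing (7.1) with (2.2) shows that $u=u_\sigma*\varrho_0$.

For $R>0$ let $g_R(y)=\int_{B(0,R)}g(y+z)\,\varrho_0(dz)$. We have shown that $V^B$ dominates the value of the Cauchy problem with payoffs $f$ and $g_R$. By Proposition 5.2, it remains to prove $\sup_RD(g_R)\ge D(g)$.

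Let $0<\lambda<D(g)$ and $\varepsilon\in(0,\frac12)$, and take the family of Lemma 5.1. Its cubes of side at most $R/\varepsilon$ have total weight at most $CR\varepsilon^{-1}\int\langle y\rangle^{-n-1}dy<\infty$. For the others, the cubes $Q^+=(1+2\varepsilon)Q$ form a long family, and

$$\int_{Q^+}g_R\ge\varrho_0(B(0,R))\int_Qg\ge\varrho_0(B(0,R))\,\lambda(1+2\varepsilon)^{-n}|Q^+|.$$

Thus $D(g_R)\ge\varrho_0(B(0,R))D(g)$. Let $R\to\infty$. □

## 8 Examples

Throughout this section $Z$ satisfies (L) and $h=1$.

### 8.1 A set of volume density zero can yield the maximal rate

Let $f=0$ and $p>0$. Let $g$ be the indicator of the union of the cubes with centre $2^je_1$ and side $2^jj^{-p}$, for all large $j$. This set has volume density zero for every $p$. Nevertheless,

$$\lim_{T\to\infty}\frac{V(T,x)}T=\begin{cases}1,&p\le1/(n+\alpha),\\0,&p>1/(n+\alpha).\end{cases}$$

In the first case the given cubes form a long family, so $D(g)=1$.

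In the second case, consider any family of $\lambda$-heavy cubes with $\lambda>0$. Its cubes with $2^j\le\langle y_Q\rangle<2^{j+1}$, $j\ge1$, have total volume at most $C_{\lambda,p}(2^jj^{-p})^n$. Since $\sum\ell_Q^{n+\alpha}\le(\sum\ell_Q^n)^{1+\alpha/n}$, their weight is at most $C_{\lambda,p}\,j^{-p(n+\alpha)}$. This is summable, so $D(g)=0$.

### 8.2 Knowing an ergodic environment does not improve the rate

Let $f=0$. Let $g\ge0$ be a jointly measurable random field with locally bounded paths, stationary and ergodic under the translations of $\mathbb R^n$. Write $\mathbf E$ for expectation over the field, and assume only that $m=\mathbf E[g(0)]<\infty$. The value $V$ is computed separately for each realization, so the stopping rule may use the entire environment.

**Proposition 8.1.** *Almost surely, $V$ is finite and $V(T,x)/T\to m$ for all $x$.*

*Proof.* By Theorem 6.1 it suffices to show that $D(g)=m$ a.s.

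Wiener's ergodic theorem [8, Theorem 10.14] gives a.s. convergence to $m$ of the averages of $g$ along increasing bounded convex sets whose inradius tends to infinity. By inclusion–exclusion, the same holds along the dilates of every box with rational corners. Since $g\ge0$, approximation by such boxes from inside and outside yields the following. Almost surely, for every $\eta>0$, the average over $Q$ tends to $m$ as $\ell_Q\to\infty$, uniformly over the cubes with $\ell_Q\ge\eta\langle y_Q\rangle$. Applied to $\mathcal W$, this gives $D(g)\ge m$.

Let $\lambda>m$. Define $\rho(y)$ as the supremum of the sides of all cubes $y+Q'$ on which $g$ has average greater than $\lambda$, where $Q'$ has rational corners and contains $0$. The field $\rho$ is stationary and measurable. By the uniform convergence above, $\rho(y)\le\max\{\langle y\rangle,\ell_0\}$ for an a.s. finite $\ell_0$. Furthermore,

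$$\mathbf E\int\rho(y)^\alpha\mathbb 1_{\{\rho(y)\le\langle y\rangle\}}\frac{dy}{\langle y\rangle^{n+\alpha}}=\mathbf E\Big[\rho(0)^\alpha\int_{\{\langle y\rangle\ge\rho(0)\}}\frac{dy}{\langle y\rangle^{n+\alpha}}\Big]\le C.$$

Hence $I(\rho^\alpha)<\infty$ a.s.

If $g$ has average greater than $\lambda$ on $Q$, then $\rho\ge\ell_Q$ in the interior of $Q$. Any family of such cubes therefore has weight at most $CI(\rho^\alpha)$. Thus $D(g)\le\lambda$. Let $\lambda\downarrow m$ along a sequence. □

### 8.3 Condition (F) cannot be omitted

We construct $f$ with $I(f)<\infty$ and $V(1,0)=\infty$, where $g=0$. Choose $t\in(0,\frac12]$ with $P(\zeta_1\le t)\le\frac14$. For $j\ge3$ choose an integer $m_j$ with $(1-2^{-j})^{m_j}\le\frac18$. Let $U_j$ be the set of $y$ for which the fractional part of $N_jy_1$ is less than $2^{-j}$, where $N_j$ is a large integer.

The increments of $Z$ over consecutive intervals of length $t/m_j$ are independent and have densities. As $N_j\to\infty$, the fractional parts of $N_j$ times their first coordinates therefore converge in total variation to independent uniform variables. So we can choose $N_j$ such that, from every starting point, the process is in $U_j$ at one of the times $it/m_j$, $1\le i\le m_j$, with probability at least $\frac34$. Put

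$$f=\sum_{j\ge3}2^{j(n+\alpha)}\mathbb 1_{U_j\cap B(2^je_1,2)}.$$

Then $f$ is locally bounded and $I(f)\le C\sum2^{-j}<\infty$.

Run the process until $\zeta_r$, where $r\le 1$ and $E[\zeta_r]\le\frac12$. If it is then in some ball $B(2^je_1,1)$, inspect it at the $m_j$ further times above. Stop at the first inspection that finds it in $U_j$, or else at the last one. In all other cases stop at $\zeta_r$.

This rule has mean at most $1$. Given a landing in $B(2^je_1,1)$, it collects $2^{j(n+\alpha)}$ with probability at least $\frac12$. By (5.1), every $j$ contributes at least a fixed positive amount to the expected payoff. Hence $V(1,0)=\infty$.
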